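# The Price of Linearity in the Labels for High Dimensional Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularization produces scores that are linear in the labels. On a high dimensional isotropic Gaussian mixture, the centered regularization of Mai and Couillet (2020) comes close to the Bayes risk without reaching it. We ask whether a better graph could close this gap, and compute the smallest asymptotic error of all methods linear in the labels, their weights being arbitrary functions of the data. This error is always strictly above the Bayes risk. Centered regularization attains it if and only if spectral clustering fails. Otherwise it is attained by a variant with one multiplier per vertex.

## 1. Introduction

Graph-based semi-supervised learning works in two stages. A graph is built from the data alone, and the labels are then spread over it by solving a linear system. Most proposals in the field change the weights, their normalization or the order of the regularizer. All of these keep the scores linear in the labels.

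In high dimensions these choices matter. Mai and Couillet (2018) showed that Laplacian regularization with a fixed smooth kernel gains nothing from unlabelled data. Mai and Couillet (2020) repaired this by centering the similarities. On isotropic Gaussian mixtures their method beats the competitors they tested, and it needs at most 16.8% more unlabelled data to match the Bayes risk computed by Lelarge and Miolane (2019).

This comparison leaves the origin of the loss unexplained. Is it due to the particular graph, or would every graph suffer it? The question does not reduce to one more random matrix computation. The weights may be signed, may come from any learned representation, and may already encode the best possible clustering of the data.

We answer it exactly. After recalling the known results in Section 2, we propose in Section 3 a regularization with vertex-dependent multipliers. Section 4 shows that no method linear in the labels has a smaller asymptotic error, and places this error between those of centered regularization and of the Bayes classifier. Related work is discussed in Section 5. The proofs are in the appendices.

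*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|w\|_2=(\mathbb E|w|^2)^{1/2}$. We write $Q(t)=\mathbb P(\mathcal N(0,1)>t)$ and set $\operatorname{sign}0=1$. Limits are taken as $p\to\infty$ unless otherwise stated.

## 2. Background

### 2.1 Methods Linear in the Labels

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have labels $y\in\{\pm1\}^n$. The indices split into a labelled set $L$ and an unlabelled set $U$, of sizes $n_l$ and $n_u$. Subscripts $l,u$ denote the corresponding blocks.

**Definition 1.** A *linear method* classifies the unlabelled samples by the signs of $K(X)y_l+k_0(X)$, where $K$ and $k_0$ are arbitrary measurable functions. Its *error* is the expected fraction of misclassified unlabelled samples.

Every strictly convex quadratic regularizer built from $X$ gives a linear method. With hyperparameters fixed or chosen from $X$, the class includes:

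- Laplacian regularization (Zhu et al., 2003) and its iterated form (Zhou and Belkin, 2011);
- the eigenvector-based method (Belkin and Niyogi, 2004) and Poisson learning (Calder et al., 2020);
- ridge regression on any representation learned without labels;
- centered regularization, $f_u=(\alpha I-\hat W_{uu})^{-1}\hat W_{ul}f_l$, where $\hat W$ is the centered similarity matrix and $f_l$ the centered label vector.

### 2.2 High Dimensional Behaviour

**Assumption 1.** We have $x_i=y_i\mu+z_i$, where $y_i$ is uniform on $\{\pm1\}$, $z_i\sim\mathcal N(0,I_p)$ and $\mu\sim\mathcal N(0,sI_p/p)$ are independent, and $s>0$. Moreover $n_l/p\to c_l>0$ and $n_u/p\to c_u>0$. We put $c_0=c_l+c_u$.

The direction of $\mu$ must be random, since an unrestricted graph could otherwise be built from $\mu$ itself.

Let $Y$ be a uniform sign and $B$ an independent standard Brownian motion. Define
$$H_q=qY+B_q,\qquad V_q=1-\tanh^2H_q,\qquad \phi(q)=1-\mathbb EV_q,\qquad \Gamma(t)=\frac{s^2t}{1+st}.$$
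The function $\phi$ is increasing and concave, with $\phi'(q)=\mathbb EV_q^2$ (Deshpande et al., 2017). For $0\le\eta\le c_0$, let $q_\eta$ be the largest solution of
$$q=\Gamma\big(\eta+(c_0-\eta)\phi(q)\big).$$
By concavity, the solution is unique for $\eta>0$, and $\eta\mapsto q_\eta$ is continuous on $[0,c_0]$ and locally Lipschitz on $(0,c_0]$. Also, $q_0>0$ if and only if $c_0s^2>1$, which is the threshold of spectral clustering.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) (Lelarge and Miolane, 2019, Theorems 1 and 2.) Given $X$ and $\eta p+o(p)$ labels, $0<\eta<c_0$, the minimum mean squared error of any other label tends to $1-\phi(q_\eta)$. The Bayes risk tends to $Q(\sqrt{q_\eta})$. We write $q_*=q_{c_l}$.*

*(b) (Mai and Couillet, 2020, Section 4.2 and Appendix D.) Optimally tuned centered regularization has asymptotic error $Q(\sqrt{q_c})$, where*
$$q_c=\Gamma\Big(c_l+c_u\frac{q_c}{1+q_c}\Big).$$

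Part (a) was stated for $\mu$ on a sphere and independently revealed labels. Its lower bounds transfer to our setting by revealing $|\mu|$ and using monotonicity in $s$ and $\eta$. The matching upper bounds follow from Appendix C.

For (b), the formula of Mai and Couillet gives the error $Q(\sqrt q)$ with
$$\frac1q=\frac1s+\frac1{s^2}\Big[\frac{\theta^2(1+1/q)}{c_u}+\frac{(1-\theta)^2}{c_l}\Big],$$
where $\theta$ is set by the hyperparameter. Minimizing the bracket over $\theta$ yields $q_c$.

## 3. Proposed Regularization with Vertex-Dependent Multipliers

### 3.1 Problem Identification

This subsection is heuristic and is not used in the proofs. Put
$$W=X^{\sf T}X/p,\qquad\gamma=1/s+n/p.$$
Given $X$, the best linear predictor of $y_u$ from $y_l$ is the harmonic extension for the inverse of the posterior covariance of $y$. Suppose the data can be clustered, up to a global sign, with soft assignments $m_i$. The mean field theory of Thouless, Anderson and Palmer (1977) then suggests that this inverse is proportional to $\operatorname{diag}(\alpha_i)-W$, where
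$$\alpha_i=\gamma\Big(s-q_0+\frac1{1-m_i^2}\Big).\tag{1}$$
Below the threshold $m=0$, and all the multipliers are equal, as in centered regularization. Above it, a confidently clustered vertex should be moved less by the labels than an ambiguous one.

Two obstacles separate this picture from a lower bound. First, the relevant covariances have order $p^{-1/2}$, which is finer than the precision of Theorem 2. Second, least squares optimality does not imply optimal classification. The weights may depend arbitrarily on the point being classified, so the scores need not be Gaussian.

### 3.2 The Method

For $q\ge q_0$, define
$$\phi_{\rm lin}(q)=1-\mathbb E\frac{V_{q_0}}{1+(q-q_0)V_{q_0}},$$
and let $q_{\rm lin}>q_0$ solve
$$q=\Gamma\big(c_l+c_u\phi_{\rm lin}(q)\big).\tag{2}$$
The right-hand side is concave, increasing and bounded, and it exceeds $q_0$ at $q_0$. The solution therefore exists and is unique.

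The method needs a soft clustering $m^\circ\in(-1,1)^n$ computed from $X$ alone. If $c_0s^2\le1$, take $m^\circ=0$. Otherwise run Bayes approximate message passing from the top singular vector of $X$, for a slowly growing number of steps. By Montanari and Venkataramanan (2021, Section 4), up to a global sign and in probability,
$$y^{\sf T}m^\circ/n\to\phi(q_0),\qquad |m^\circ|^2/n\to\phi(q_0).\tag{3}$$

**Algorithm 1.** Input: $X$, $y_l$, $s$ and a small $\kappa>0$.

1. Compute $m^\circ$. Let $A=\operatorname{diag}(\alpha_i)_{i\in U}$, with $\alpha_i$ given by (1) for $m=m^\circ$.
2. Set $\varsigma=(m_l^\circ)^{\sf T}y_l/|m_l^\circ|^2$, or $\varsigma=0$ if $m^\circ=0$.
3. Set $f^\circ_l=y_l$ and
$$f^\circ_u=\varsigma m^\circ_u+(A-W_{uu})_\kappa^{-1}W_{ul}(y_l-\varsigma m^\circ_l).$$
4. Classify by the signs of $g^\circ=(Wf^\circ)_u-\gamma(s-q_{\rm lin})f^\circ_u$.

The regularized inverse in Step 3 is defined, with $D^\circ=\gamma A^{-1}$ and $\chi(t)=t/(t^2+\kappa^2)$, by
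$$(A-W_{uu})^{-1}_\kappa=(D^\circ)^{1/2}\,\chi\big(\gamma I-(D^\circ)^{1/2}W_{uu}(D^\circ)^{1/2}\big)\,(D^\circ)^{1/2}.$$
It is the ordinary inverse at $\kappa=0$. Every step is linear in $y_l$. For $m^\circ=0$ and $\kappa=0$, the score is a positive multiple of $(\alpha I-W_{uu})^{-1}W_{ul}y_l$ with $\alpha=\gamma(1+s)$. This is the formula of Mai and Couillet for inner product similarities.

## 4. Performance Analysis

### 4.1 The Optimal Error

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Every sequence of linear methods satisfies*
$$\liminf\ \mathrm{error}\ \ge\ Q(\sqrt{q_{\rm lin}}).$$
*The same bound holds if each sample is classified by a Boolean function of the decisions of a bounded number of linear methods. This function may depend on $X$ and on the sample.*

*(ii) The error of Algorithm 1 tends to $Q(\sqrt{q_{\rm lin}})$ as $p\to\infty$ and then $\kappa\to0$.*

Part (i) is proved in Appendix A and part (ii) in Appendix B. The lower bound assumes no regularity or computability of the weights.

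### 4.2 Comparison with Centered Regularization and the Bayes Risk

**Corollary 4.** *Let Assumption 1 hold.*

*(a) We always have $q_{\rm lin}<q_*$.*

*(b) If $c_0s^2\le1$, then $q_c=q_{\rm lin}$. If $c_0s^2>1$, then $q_c<q_{\rm lin}$.*

*(c) Fix $c_0$ with $c_0s^2>1$ and let $c_l\to0$. Then $q_*-q_{\rm lin}=O(c_l^2)$, while $q_*-q_c$ has a positive limit.*

*Proof.* Fix $q>q_0$ and consider predicting $Y$ in mean square from three nested classes:

- linear functions of $H_q$;
- affine functions of $H_q$ whose coefficients depend on $H_{q_0}$;
- all functions of $(H_{q_0},H_q)$.

The least errors are $1/(1+q)$, $1-\phi_{\rm lin}(q)$ and $1-\phi(q)$. With $\delta=q-q_0$, the optimal predictors are
$$\frac{H_q}{1+q},\qquad \tanh H_{q_0}+\frac{V_{q_0}}{1+\delta V_{q_0}}\big(H_q-H_{q_0}-\delta\tanh H_{q_0}\big),\qquad\tanh H_q.$$
The last two differ. The first two differ if and only if $q_0>0$. Evaluating the three concave fixed point maps at $q=q_{\rm lin}$ gives (a) and (b).

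For (c), $\phi$ and $\phi_{\rm lin}$ have the same value and derivative at $q_0$, and the map $\Gamma(c_0\phi(\cdot))$ has slope less than one there. Hence $q_*-q_0=O(c_l)$ and $q_*-q_{\rm lin}=O(c_l^2)$. Finally $q_c$ tends to the positive solution of $q=\Gamma(c_0q/(1+q))$. This solution is below $q_0$ because $q/(1+q)<\phi(q)$. ∎

The loss observed by Mai and Couillet is a few tenths of a percent of accuracy in their examples. It has two distinct causes:

- Below the clustering threshold, it is entirely due to linearity. No graph improves on centered regularization there.
- Above the threshold, part of it is due to the use of a single multiplier. With few labels, Algorithm 1 removes almost all of the loss, but no linear method removes all of it.

## 5. Further Discussion

Earlier results either analyze a given family of linear methods or compute the unrestricted optimum. The first group includes Mai and Couillet (2018, 2020), Feofanov et al. (2023) and, for pretraining followed by linear probing, Njaradi et al. (2026). The second includes Lelarge and Miolane (2019). To our knowledge, the Bayes risk was the only lower bound known for all linear methods in this model. The low-degree bounds of Schramm and Wein (2022) and Montanari and Wein (2025) restrict the dependence on the data, which is unrestricted here.

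The proof borrows several ideas:

- Revealing a few random coordinates to control correlations is the pinning method (Montanari, 2008).
- Bounding the linear part of a function by its predictability from few coordinates comes from noise sensitivity (Benjamini et al., 1999).
- The splitting of a halfspace into a head and a tail follows Servedio (2007).
- The covariance heuristic behind (1) was proved for the high temperature Sherrington–Kirkpatrick model by El Alaoui and Gaitonde (2024) and Brennecke et al. (2024). We do not use these results.

Lemma 10 below is related in spirit to the near-linearity of conditional moments given a random projection (Hall and Li, 1993; Leeb, 2013). It holds for every label vector and needs no assumption on the law of the labels.

## 6. Concluding Remarks

For the isotropic mixture, Theorem 3 determines how much can be gained by designing the graph or the representation. Further gains require a genuinely nonlinear use of the labels, as in message passing or self-training.

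The analysis is asymptotic and limited to balanced classes with identity covariance, and Algorithm 1 assumes that $s$ is known. General covariances remain open, as do scores of bounded degree greater than one in the labels.

## Appendix A. Proof of Theorem 3(i)

### A.1 Main Idea

We construct an estimator $\beta$ of $\mu$ with $\|\beta\|_2^2\approx q_{\rm lin}$. We show that $\mu-\beta$ is asymptotically orthogonal to every affine function of $y_l$, even when the coefficients use a little side information. We then move the mean of the test point from $\pm\mu$ to $\pm\beta$. The derivative of the accuracy along this path is the correlation of $\mu-\beta$ with a vector that is nearly affine in $y_l$, so the accuracy does not change. At the end of the path, no classifier has error below $Q(|\beta|)$.

### A.2 Detailed Arguments

The quantity $\|X\|/\sqrt p$ has bounded moments, and is bounded by a constant outside an event of exponentially small probability. We treat it as bounded in $L^2$ estimates. Gaussian conjugacy gives
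$$\mu=\frac{Xy}{\gamma p}+\frac{\xi}{\sqrt{\gamma p}},\tag{4}$$
where $\xi\sim\mathcal N(0,I_p)$ is independent of $(X,y)$.

Fix $\eta\in(0,c_l)$. Let $R$ be the first $\lfloor\eta p\rfloor$ labelled indices, and let $\mathcal F=\sigma(X,y_R)$. Put
$$m=\mathbb E[y|\mathcal F],\qquad\hat\mu=\mathbb E[\mu|\mathcal F]=\frac{Xm}{\gamma p},\qquad a=s-q_\eta,\qquad v_i=1-m_i^2,$$
$$D=\operatorname{diag}\Big(\frac{v_i}{1+av_i}\Big)_{i\in U},\qquad M=\gamma I_p-\frac{X_uDX_u^{\sf T}}p,\qquad r=M(\mu-\hat\mu)-\frac{X_l(y_l-m_l)}p.$$
Let $\bar q_\eta>q_\eta$ solve (2) with $q_\eta$ in place of $q_0$. By uniqueness, $\bar q_\eta\to q_{\rm lin}$ as $\eta\to0$. The next lemma is proved in Appendix C.

**Lemma 5.** *We have $\|\hat\mu\|_2^2\to q_\eta$, and the following hold.*

*(a) Let $\mathcal F'$ be obtained from $\mathcal F$ by revealing $\lfloor\epsilon p\rfloor$ labels chosen uniformly in $L\setminus R$, where $\epsilon<c_l-\eta$. Then $\limsup\|\mathbb E[r|\mathcal F']\|_2\le C_\eta\epsilon$.*

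*(b) There are vectors $b^k=A_k(y_l-m_l)/\sqrt p$, where $A_k$ is $\mathcal F$-measurable with norm bounded by a polynomial in $\|X\|/\sqrt p$, and a sequence $k_p\to\infty$, such that $b=b^{k_p}$ satisfies*
$$\lim_{k}\limsup_p\|b-b^k\|_2=0,\qquad\|\hat\mu+b\|_2^2\to\bar q_\eta,\qquad\Big\|Mb-\frac{X_l(y_l-m_l)}p\Big\|_2\to0.$$

*(c) Put $f_l=y_l$, $f_u=m_u+DX_u^{\sf T}b$ and $g=(Wf)_u-\gamma(s-\bar q_\eta)f_u$. The empirical law of $(y_i,g_i/\gamma)_{i\in U}$ tends to the law of $(Y,H_{\bar q_\eta})$. The empirical law of the entries of $X_u^{\sf T}b$ converges in Wasserstein-2 distance to a law whose fourth moment is bounded uniformly in $\eta$.*

Set $\beta=\hat\mu+b$ and $\Delta=\mu-\beta$. By (b), $\|r-M\Delta\|_2\to0$.

#### A.2.1 Side information

A *hint* is a random element $S$, possibly using extra randomness. Its *size* is the conditional mutual information $I(S)=I(S;(\mu,y)\,|\,\mathcal F)$. It is *negligible* if $I(S)=o(p)$.

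**Lemma 6.** *Let $S$ be negligible. Let $\mathcal F'$ be $\mathcal F$, or be as in Lemma 5(a) with the indices drawn independently of $S$. Then, for $w=\mu$ and for $w=y/\sqrt p$,*
$$\|\mathbb E[w|\mathcal F',S]-\mathbb E[w|\mathcal F']\|_2\to0.$$

*Proof.* Suppose $\mathcal F'$ contains $\eta'p+o(p)$ labels, and fix a small $\epsilon'>0$. Reveal $\epsilon'p$ more labels in uniformly random order among all the remaining indices. Let $\mathcal H_k$ be the information after $k$ steps.

By the chain rule, for some $k<\epsilon'p$ the average of $I(y_j;S|\mathcal H_k)$ over the unrevealed $j$ is $O(I(S)/(\epsilon'p))=o(1)$. Pinsker's inequality then gives $\|\mathbb E[y|\mathcal H_k,S]-\mathbb E[y|\mathcal H_k]\|_2^2=o(p)$.

So the least squared error for $y$ given $(\mathcal F',S)$ is at least the one given $\mathcal H_{\epsilon'p}$, minus $o(p)$. By Theorem 2(a) and continuity, the latter differs from the error given $\mathcal F'$ by an arbitrarily small multiple of $p$ when $\epsilon'$ is small. Pythagoras' theorem gives the claim for $y$.

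For $\mu$, use (4). A law with mean $w$ has relative entropy at least $|w|^2/2$ with respect to $\mathcal N(0,I_p)$. Hence $\|\mathbb E[\xi|X,y,S]\|_2^2\le2I(S)=o(p)$. ∎

Call a vector $w=w(X,y,\mu)\in\mathbb R^p$ *hidden* if $\|w\|_2=O(1)$ and $\|\mathbb E[w|\mathcal F,S]\|_2\to0$ for every negligible $S$. By Lemma 6, $\mu-\hat\mu$, $r$ and each $b^k$ are hidden. Hence so are $b$ and $\Delta$.

**Lemma 7.** *Let $w$ be hidden and $S$ negligible. If $P$ is an $(\mathcal F,S)$-measurable orthogonal projector with $\mathbb E\operatorname{tr}P=o(p)$, then $\|Pw\|_2\to0$.*

*Proof.* Reveal also $S'=P(w+\xi'/\sqrt p)$, where $\xi'$ is a fresh standard Gaussian vector. By the capacity bound for the Gaussian channel and $\log(1+t)\le\sqrt t$, this adds at most $\frac12(p\,\mathbb E\operatorname{tr}P)^{1/2}\|w\|_2=o(p)$ to the size. Thus $\|\mathbb E[Pw|\mathcal F,S,S']\|_2\to0$. On the other hand, $\|Pw-S'\|_2^2=\mathbb E\operatorname{tr}P/p\to0$, so $Pw$ is close to this conditional expectation. ∎

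**Lemma 8.** *Let $N_\kappa$ be the largest number of eigenvalues of $\gamma I-X_uEX_u^{\sf T}/p$ in $[-\kappa,\kappa]$, over all diagonal matrices $E$ with entries in $[0,1]$. Then $\lim_{\kappa\to0}\limsup_p\mathbb EN_\kappa/p=0$.*

*Proof.* Replacing $X_u$ by its Gaussian part $Z$ changes the count by at most two. Suppose first that $E$ is deterministic and its empirical law converges. The spectral law of $ZEZ^{\sf T}/p$ then converges to a law with no atom away from zero (Silverstein and Bai, 1995; Silverstein and Choi, 1995). By compactness, the expected normalized count tends to zero, in the stated order of limits, uniformly over deterministic $E$.

Now majorize the count by a Lipschitz linear statistic of the singular values of $ZE^{1/2}/\sqrt p$. After division by $p$, this statistic is $O_\kappa(1/p)$-Lipschitz in $Z$. A deviation of fixed size therefore has probability at most $e^{-cp^2}$. Rounding the entries of $E^{1/2}$ to a fixed fine grid moves the singular values arbitrarily little and leaves $e^{O(p)}$ matrices. A union bound concludes. ∎

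#### A.2.2 The best linear estimate of the mean

Let $\Pi_S$ be the orthogonal projection in $L^2$ onto the variables $k_0+k^{\sf T}y_l$ with $(\mathcal F,S)$-measurable $k_0,k$. It acts coordinatewise on vectors. Define
$$\omega(\epsilon)=\limsup_p\ \sup_{I(S)\le\epsilon p}\|\Pi_S\Delta\|_2.$$

**Proposition 9.** *We have $\omega(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* By a diagonal argument, it suffices to prove $\|\Pi_S\Delta\|_2\to0$ for negligible $S$. We may enlarge $S$, since this can only increase the norm.

*Step 1: the residual $r$ has small covariance with the labels.* Starting from $\mathcal G_0=\sigma(\mathcal F,S)$, reveal the labels of $L\setminus R$ in uniformly random order. This gives a filtration $\mathcal G_k$. Revealing the binary variable $y_j$ changes the conditional mean of $r$ by a vector of conditional mean square
$$\frac{|\operatorname{Cov}(r,y_j|\mathcal G_k)|^2}{\operatorname{Var}(y_j|\mathcal G_k)}\ge|\operatorname{Cov}(r,y_j|\mathcal G_k)|^2.$$
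Sum the martingale increments and apply Lemmas 5(a) and 6:
$$\frac1{n_l}\sum_{k<\lfloor\epsilon p\rfloor}\mathbb E\|\operatorname{Cov}(r,y_l|\mathcal G_k)\|_F^2\le\|\mathbb E[r|\mathcal G_{\lfloor\epsilon p\rfloor}]\|_2^2\le C_\eta^2\epsilon^2+o(1).$$
Some term of the sum is therefore at most $c_lC_\eta^2\epsilon+o(1)$. Let $\epsilon\to0$ slowly, and add to $S$ the labels revealed up to that term. The hint remains negligible. With $\mathcal G=\sigma(\mathcal F,S)$, we now have
$$\mathbb E\|\Xi\|_F^2\to0,\qquad\text{where }\Xi=\operatorname{Cov}(r,y_{L\setminus R}|\mathcal G).$$

*Step 2: the labels have few directions of small variance.* Put $\bar y=y_{L\setminus R}-\mathbb E[y_{L\setminus R}|\mathcal G]$ and $\Sigma=\operatorname{Cov}(\bar y|\mathcal G)$. Choose $\kappa\to0$ with $\mathbb E\|\Xi\|_F^2/\kappa\to0$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $\kappa$.

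Given $(\mathcal F,\mu)$, the labels in $L\setminus R$ are independent, with variances $\cosh^{-2}(x_j^{\sf T}\mu)$. Marton's inequality (1986) states that a law with relative entropy $I$ with respect to a product law on $n$ coordinates can be coupled to it with at most $\sqrt{nI/2}$ expected disagreements. So there is a vector $y'$ that has this product law given $(\mathcal G,\mu)$ and satisfies $\|y'-y_{L\setminus R}\|_2^2=o(p)$. Therefore
$$\mathbb E\sum_jP_{jj}\cosh^{-2}(x_j^{\sf T}\mu)\le\big\|P\big(y'-\mathbb E[y_{L\setminus R}|\mathcal G]\big)\big\|_2^2\le2\kappa n+o(p).$$
The variables $x_j^{\sf T}\mu$ are identically distributed and tight, and $0\le P_{jj}\le1$. It follows that $\mathbb E\operatorname{tr}P=o(p)$.

*Step 3: conclusion.* We have the orthogonal decomposition
$$\Pi_Sr=\mathbb E[r|\mathcal G]+\Xi\Sigma^+(I-P)\bar y+\Xi\Sigma^+P\bar y.$$
The first term tends to zero because $r$ is hidden. The second has squared norm at most $\mathbb E\|\Xi\|_F^2/\kappa$. The third, call it $r_3$, lies in the range of a $\mathcal G$-measurable projector $P'$ with $\operatorname{tr}P'\le\operatorname{tr}P$. Thus
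$$\|r_3\|_2^2=\mathbb E[r_3^{\sf T}P'r]\le\|r_3\|_2\|P'r\|_2,$$
and $\|r_3\|_2\to0$ by Lemma 7.

Since $M$ is $\mathcal F$-measurable and $\|r-M\Delta\|_2\to0$, we get $\|M\Pi_S\Delta\|_2\to0$. Let $P''$ be the spectral projector of $M$ on $[-\kappa',\kappa']$, where $\kappa'\to0$ slowly. Then
$$\|\Pi_S\Delta\|_2\le\|M\Pi_S\Delta\|_2/\kappa'+\|P''\Delta\|_2,$$
which tends to zero by Lemmas 7 and 8. ∎

#### A.2.3 A linearization lemma

In this paragraph $y$ denotes an arbitrary point of $\{\pm1\}^{n_l}$. Fix an integer $d$, a number $\sigma>0$, and a probability density $\rho$ on $\mathbb R^d$ whose Fourier transform is smooth and compactly supported.

**Lemma 10.** *For $z\in\mathbb R^p$, let $K_z\in\mathbb R^{d\times n_l}$ satisfy $\|K_z\|\le1$, and let $\psi_z=\psi^0_z*\rho$ with $|\psi^0_z|\le1$. Both are measurable in $z$. Define*
$$F(y)=\mathbb E_{z\sim\mathcal N(0,I_p)}\big[z\,\psi_z(K_zy)\big].$$
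*There is a channel $y\mapsto\tilde y$ of capacity at most $n_l/(2\sigma^2)+o(p)$, and a map $\tilde F(y,\tilde y)$ affine in $y$, such that for every $y$*
$$\mathbb E|F(y)-\tilde F(y,\tilde y)|^2\le Cp^{-1/15}.$$
*The constant and the $o(p)$ term are uniform in the families $K_z$ and $\psi^0_z$.*

*Proof.* The matrix $\Omega=\mathbb E_zK_z^{\sf T}K_z$ has trace at most $d$. Let $P$ project onto its eigenspaces with eigenvalue above $p^{-2/3}$, so that $\operatorname{tr}P\le dp^{2/3}$. With $\xi$ standard Gaussian, set
$$y'=y+p^{-1}P\xi,\qquad\tilde y=y'+\sigma(I-P)\xi.$$
The capacity is at most $n_l/(2\sigma^2)+\frac12dp^{2/3}\log(1+p^2n_l)$. By Bessel's inequality $F$ is $C$-Lipschitz, so $\mathbb E|F(y')-F(y)|^2\le C/p$. From now on we condition on $P\xi$.

The vector $\zeta_z=K_z(I-P)(\tilde y-y)$ is centered Gaussian, with covariance $C_z\preceq\sigma^2I$. Moreover $K_z\tilde y=K_zy'+\zeta_z$.

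Let $\varphi_z$ be obtained from $\psi_z$ by multiplying the Fourier transform of $\rho$ by $e^{\theta^{\sf T}C_z\theta/2}$. Then $\mathbb E\varphi_z(\cdot+\zeta_z)=\psi_z$. The modified kernels form a bounded set of Schwartz functions, so each derivative of $\varphi_z$ is bounded uniformly in $z$. Define
$$\ell_z=\varphi_z(K_z\tilde y)+\operatorname{tr}\big(C_z\nabla^2\varphi_z(K_z\tilde y)\big)-\zeta_z^{\sf T}\nabla\varphi_z(K_z\tilde y),\qquad\tilde F=\mathbb E_z[z\,\ell_z].$$
For fixed $\tilde y$, this is affine in $y$.

View $e_z=\ell_z-\psi_z(K_zy')$ as a function of $\zeta_z$. Gaussian integration by parts gives
$$\mathbb Ee_z=0,\qquad\mathbb E\nabla e_z=0.$$
For two points $z,z'$, the cross-covariance of $\zeta_z$ and $\zeta_{z'}$ is $\Theta=\sigma^2K_z(I-P)K_{z'}^{\sf T}$. Let $J(t)$ be the value of $\mathbb E[e_ze_{z'}]$ when $\Theta$ is replaced by $t\Theta$. Gaussian interpolation gives $J(0)=J'(0)=0$ and
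$$J''(t)=\mathbb E\operatorname{tr}\big(\nabla^2e_z\,\Theta\,\nabla^2e_{z'}\,\Theta^{\sf T}\big).$$
Hence $|\mathbb E[e_ze_{z'}]|\le C\|\Theta\|_F^2$.

Now take $z,z'$ independent standard Gaussian. Then
$$\mathbb E\|\Theta\|_F^2=\sigma^4\operatorname{tr}\big[((I-P)\Omega)^2\big]\le\sigma^4dp^{-2/3},$$
while $\mathbb P(|z^{\sf T}z'|>p^{3/5})\le2e^{-cp^{1/5}}$. Since $\Theta$ is bounded,
$$\mathbb E|\tilde F-F(y')|^2=\mathbb E_{z,z'}\big[z^{\sf T}z'\;\mathbb E[e_ze_{z'}]\big]\le Cp^{3/5-2/3}.\qquad∎$$

#### A.2.4 From estimation to classification

Let $x_0=y_0\mu+z$ be the unlabelled sample with the smallest error probability. From now on $X$ denotes the other samples, which still satisfy Assumption 1. The score of $x_0$ is $f=k_0+k^{\sf T}y_l$, where $k_0$ and $k$ are functions of $(X,x_0)$.

*Step 1: smoothing the decision.* Fix $\Lambda>0$ and let $J=\{j\in L:|x_j^{\sf T}\mu|>\Lambda\}$. By subadditivity of entropy, the hint $S_1=(J,y_J)$ has size at most $\epsilon_\Lambda p$, where $\epsilon_\Lambda\to0$ as $\Lambda\to\infty$. Given $(X,x_0,\mu,S_1)$, the labels in $L\setminus J$ are independent. Each takes either value with probability at least $\pi=(1+e^{2\Lambda})^{-1}$.

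Call *head* the $N$ indices of $L\setminus J$ with largest $|k_j|$, and *tail* the rest of $L\setminus J$. Let $t$ be the norm of $k$ on the tail. If $t>0$, let $\Psi_0$ be $\sqrt Nf/t$ clipped to $[-1,1]$. If $t=0$, let $\Psi_0=\operatorname{sign}f$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Consider independent variables, the $j$-th of which gives mass at most $1-\pi$ to every interval of length $\lambda_j\le\lambda$. Their sum then gives mass at most $C\lambda(\pi\sum_j\lambda_j^2)^{-1/2}$ to every interval of length $\lambda$.

Take $\lambda=2t/\sqrt N$ and $\lambda_j=\min(|k_j|,\lambda)$. Either all head coefficients are at least $\lambda$ in absolute value, or all tail coefficients are below $\lambda$. In both cases $\sum_j\lambda_j^2\ge N\lambda^2/4$. Hence
$$\mathbb P(\Psi_0\ne\operatorname{sign}f)\le C/\sqrt{\pi N}.$$

Given $(X,x_0,S_1)$, $\Psi_0$ is a $\sqrt N$-Lipschitz function of the head labels and the normalized tail sum. Extend it to $\mathbb R^{N+1}$, keeping its bound and Lipschitz constant. Then convolve it with a sufficiently concentrated density $\rho$ as in Lemma 10. We obtain
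$$\Psi(x_0)=\psi_{x_0}(K_{x_0}y_l),\qquad\mathbb E|\Psi(x_0)-\operatorname{sign}f|\le C_\Lambda/\sqrt N.\tag{5}$$
Here $(K_x,\psi_x)$ is of the form required in Lemma 10, and it depends only on $(X,S_1,x)$.

For a Boolean function of several decisions, compose its multilinear extension with the corresponding functions $\Psi_0$. Stack and rescale the matrices, then convolve. This gives (5) again.

*Step 2: interpolation.* For $w\in\mathbb R^p$, put $G(w)=\mathbb E_z\Psi(w+z)$, with $(X,S_1,y_l)$ held fixed. Then
$$\mathbb E[y_0\Psi(x_0)]=\tfrac12\mathbb E[G(\mu)-G(-\mu)].$$
Since $|\Psi|\le1$, the Hermite expansion gives $\|\nabla^jG\|_F\le\sqrt{j!}$ everywhere.

Fix $\lambda\in[0,1]$ and let $w=\pm(\beta+\lambda\Delta)$. Put $\tilde w=w+p^{-3/8}\xi'$, where $\xi'$ is a fresh standard Gaussian vector. Revealing $\tilde w$ adds $O(p^{3/4})$ to the size of the hint. Apply Itô's formula to $\nabla G$ along a Brownian path of duration $T=p^{-3/4}$:
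$$\|\nabla G(\tilde w)-\nabla G(w)\|_2\le\sqrt{2T}+\tfrac12T\sqrt{6p}\to0.$$

Next, $\nabla G(\tilde w)=\mathbb E_z[z\Psi(\tilde w+z)]$. Apply Lemma 10 conditionally on $(X,S_1,\tilde w)$, and let $S=(S_1,\tilde w,\tilde y)$. For large $p$ we have $I(S)\le(\epsilon_\Lambda+c_l/\sigma^2)p$. The coordinates of $\tilde F$ lie in the range of $\Pi_S$, and $\|\tilde F\|_2\le1+o(1)$. Consequently, uniformly in $\lambda$,
$$|\mathbb E[\Delta^{\sf T}\nabla G(w)]|\le\|\Pi_S\Delta\|_2+o(1)\le\omega(\epsilon_\Lambda+c_l/\sigma^2)+o(1).$$
Integrating over $\lambda$ gives the same bound for $|\mathbb EG(\pm\mu)-\mathbb EG(\pm\beta)|$.

*Step 3: conclusion.* The total variation distance between $\mathcal N(\beta,I)$ and $\mathcal N(-\beta,I)$ is $1-2Q(|\beta|)$. Hence
$$\tfrac12\big(G(\beta)-G(-\beta)\big)\le1-2Q(|\beta|).$$
Since $Q$ is convex and decreasing on $[0,\infty)$, we have $\mathbb EQ(|\beta|)\ge Q(\|\beta\|_2)$. The error probability of $x_0$ equals $\frac12(1-\mathbb E[y_0\operatorname{sign}f])$. Therefore
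$$\liminf\ \mathrm{error}\ge Q(\sqrt{\bar q_\eta})-\omega(\epsilon_\Lambda+c_l/\sigma^2)-C_\Lambda/\sqrt N.$$
Let $N,\sigma\to\infty$, then $\Lambda\to\infty$, and finally $\eta\to0$. By Proposition 9, this proves Theorem 3(i). ∎

## Appendix B. Proof of Theorem 3(ii)

We compare Algorithm 1 with the score of Lemma 5(c), discarding an event of vanishing probability. Write $o_\eta(1)$ for a quantity whose upper limit in $p$ tends to zero with $\eta$.

Suppose first that $m^\circ\neq0$. By exchangeability, (3) also holds for averages over $L$ and over $R$. The global sign in (3) can thus be read from $y_R$, and $\varsigma$ is asymptotically equal to it. So, whether or not $m^\circ=0$, the vector $\varsigma m^\circ$ is asymptotically an $\mathcal F$-measurable estimator of $y$, with squared error $n(1-\phi(q_0))+o(p)$. Theorem 2(a) and Pythagoras' theorem give
$$\|\varsigma m^\circ-m\|_2/\sqrt p=o_\eta(1).$$
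Hence $D^\circ-D$ has bounded entries that are $o_\eta(1)$ in mean square. By Lemma 5(c),
$$\|(D^\circ-D)X_u^{\sf T}b\|_2/\sqrt p=o_\eta(1).\tag{6}$$

Put $M^\circ=\gamma I-X_uD^\circ X_u^{\sf T}/p$ and $b^\circ=\chi(M^\circ)X_l(y_l-\varsigma m^\circ_l)/p$. Moving $(D^\circ)^{1/2}X_u^{\sf T}$ through the function $\chi$ shows that
$$f_u^\circ=\varsigma m_u^\circ+D^\circ X_u^{\sf T}b^\circ.$$
By Lemma 5(b) and (6), $M^\circ b=X_l(y_l-\varsigma m_l^\circ)/p+o_\eta(1)$ in $L^2$. Let $P_\kappa$ be the spectral projector of $M^\circ$ on $[-\sqrt\kappa,\sqrt\kappa]$. We have $|\chi|\le1/\kappa$, and $0\le1-t\chi(t)\le1$ everywhere, with $1-t\chi(t)\le\kappa$ outside this interval. Therefore
$$\|b^\circ-b\|_2\le\|P_\kappa b\|_2+\kappa\|b\|_2+o_\eta(1)/\kappa.\tag{7}$$

It remains to bound $\|P_\kappa b\|_2$ uniformly in small $\eta$. We now show the dependence on $\eta$ by a subscript. By Proposition 9 with a trivial hint, $\beta_\eta$ is asymptotically the projection of $\mu$ onto a space that grows with $\eta$. The same is exactly true of $\hat\mu_\eta$. So, for $\eta<\eta_1$,
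$$\limsup\|b_\eta-b_{\eta_1}\|_2\le(\bar q_{\eta_1}-\bar q_\eta)^{1/2}+(q_{\eta_1}-q_\eta)^{1/2}.$$
For fixed $\eta_1$, Lemmas 7 and 8 give $\lim_{\kappa\to0}\limsup_p\|P_\kappa b_{\eta_1}\|_2=0$.

Let $p\to\infty$, $\eta\to0$, $\kappa\to0$ and $\eta_1\to0$, in this order. The right-hand side of (7) vanishes. By (6), so do $\|f^\circ-f\|_2/\sqrt p$ and $\|g^\circ-g\|_2/\sqrt p$. Finally, $YH_{\bar q_\eta}\sim\mathcal N(\bar q_\eta,\bar q_\eta)$ and $\bar q_\eta\to q_{\rm lin}>0$. Lemma 5(c) then gives the limiting error $Q(\sqrt{q_{\rm lin}})$. ∎

## Appendix C. Proof of Lemma 5

### C.1 State Evolution

Starting from $\beta^{-1}=0$, consider the iteration
$$\beta^t=(s-q^t)\Big(\frac{Xf^t}p-(c_0-\tau^t)\beta^{t-1}\Big),\qquad h^t=X^{\sf T}\beta^t-(s-q^t)f^t,\qquad q^t=\Gamma(\tau^t).\tag{8}$$
Here $f_i^t$ is a Lipschitz function of $h_i^0,\dots,h_i^{t-1}$. This function may also depend on $y_i$ and on the *type* of $i$, meaning its membership in finitely many sets chosen independently of the data. Let $F^t$ be the same function evaluated at $H_{q^0},\dots,H_{q^{t-1}}$, at $Y$, and at the type of a uniformly random index.

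We use the state evolution theorem (Bayati and Montanari, 2011; Javanmard and Montanari, 2013) in the following form. Suppose that:

- $c_0\mathbb E[F^tF^{t'}]=c_0\mathbb E[YF^{t'}]=\tau^{t'}$ for all $t'\le t$;
- for $t\ge1$, the derivative of $F^t$ in its last field has mean $1-\tau^t/c_0$, and its derivatives in earlier fields have mean zero.

Then, for fixed $t$, the empirical law of $(y_i,h_i^0,\dots,h_i^t)$ within each type converges in Wasserstein-2 distance to the law of $(Y,H_{q^0},\dots,H_{q^t})$. Moreover $(\beta^t)^{\sf T}\beta^{t'}\to q^{\min(t,t')}$.

In particular, successive iterates $\beta^t$ and $f^t/\sqrt p$ become close when $\tau^t$ converges. As $1/(s-q^t)=1/s+\tau^t$, the first equation of (8) then gives $\gamma\beta^t\approx Xf^t/p$.

### C.2 The Posterior Mean and Its Response

Take $f_i^t=y_i$ for $i\in R$. For $i\notin R$, take $f_i^0=0$ and $f_i^{t+1}=\tanh h_i^t$. The two conditions hold because $\tanh H_q=\mathbb E[Y|(H_{q'})_{q'\le q}]$. We obtain $q^t\uparrow q_\eta$.

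By Theorem 2(a) and Pythagoras' theorem, $f^t$ approaches $m$ as $p\to\infty$ and then $t\to\infty$, in normalized mean square. Hence $\beta^t$ approaches $\hat\mu$, and $h^t$ approaches $h=X^{\sf T}\hat\mu-am$. In particular $\|\hat\mu\|_2^2\to q_\eta$, and $m_i=\tanh h_i$ outside $R$, up to an error negligible in mean square.

For (a), run this iteration for $t_0$ steps and continue it with the larger revealed set. Denote by primes the quantities attached to $\mathcal F'$, and put $\nu=q_{\eta+\epsilon}-q_\eta=O(\epsilon)$. Letting $t_0$ and the number of further steps grow, we find that $(h_i,h_i')_{i\in U}$ has the limiting empirical law of $(H_{q_\eta},H_{q_\eta+\nu})$.

By (4), $\gamma(\hat\mu'-\hat\mu)=X(m'-m)/p$. Hence
$$\mathbb E[r|\mathcal F']=\frac1pX_u\big[m'_u-m_u-DX_u^{\sf T}(\hat\mu'-\hat\mu)\big].$$
Also $x_i^{\sf T}(\hat\mu'-\hat\mu)=h_i'-h_i+a(m_i'-m_i)-\nu m_i'$. The $i$-th entry of the bracket is therefore
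$$\frac{m_i'-m_i-v_i(h_i'-h_i)+\nu v_im_i'}{1+av_i}.$$
Substitute $m_i=\tanh h_i$ and $m_i'=\tanh h_i'$. The result has linear growth in the fields, and by Taylor's formula it is at most $(h_i'-h_i)^2+\nu$ in absolute value. Its limiting mean square is thus $O(\nu^2)$. This proves (a).

### C.3 The Linear Iteration

For (b) and (c), continue after step $t_0$ differently. Take $f_i^{t+1}=y_i$ for $i\in L$. For $i\in U$, take
$$f_i^{t+1}=\tilde m_i+\frac{\tilde v_i}{1+\delta\tilde v_i}\big(h_i^t-h_i^{t_0}-\delta\tilde m_i\big),$$
where $\tilde m_i=\tanh h_i^{t_0}$, $\tilde v_i=1-\tilde m_i^2$ and $\delta=q^t-q^{t_0}$.

We check the two conditions. Given the path of $H$ up to $q^{t_0}$, the label $Y$ has mean $\tilde m$ and variance $\tilde v$. An increment of length $\delta'\le\delta$ has covariance $\delta'\tilde v$ with $Y$, and covariance $\delta'(1+\delta\tilde v)$ with the increment of length $\delta$. Thus $Y-F^{t+1}$ is orthogonal to $F^{t+1}$ and to all earlier iterates. On $U$, its conditional mean square is $\tilde v/(1+\delta\tilde v)$, which is also the derivative in the last field. The derivative in $h^{t_0}$ is a multiple of the centered increment, so it has mean zero.

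The rule is not globally Lipschitz. We apply the theorem with $h^t-h^{t_0}$ clipped and then remove the clipping. This is legitimate for a fixed number of steps, since the rule is Lipschitz in $h^t$ and the limiting fields have all moments.

Now let $t_0\to\infty$. Subtract $\hat\mu$, $m$ and $h+\delta m$ from $\beta^t$, $f^t$ and $h^t$ respectively. Using $Xm/p=\gamma\hat\mu$, the iteration becomes
$$\bar f_l^{k+1}=y_l-m_l,\qquad\bar f_i^{k+1}=\frac{v_i\bar h_i^k}{1+\delta^kv_i}\quad(i\in U),$$
$$b^{k+1}=(a-\delta^{k+1})\Big(\frac{X\bar f^{k+1}}p-(c_0-\bar\tau^{k+1})b^k\Big),\qquad\bar h^{k+1}=X^{\sf T}b^{k+1}-(a-\delta^{k+1})\bar f^{k+1}.$$
It starts from $b^0=0$, $\bar h^0=0$, $\delta^0=0$, and its parameters obey
$$\bar\tau^{k+1}=c_0-c_u\,\mathbb E\frac{V_{q_\eta}}{1+\delta^kV_{q_\eta}},\qquad q_\eta+\delta^{k+1}=\Gamma(\bar\tau^{k+1}).$$
The passage to the limit is valid for fixed $k$. Indeed, each step multiplies by $X$ or by a bounded diagonal matrix that converges in mean square, and the vectors involved have uniformly square integrable entries.

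This iteration is linear in $y_l-m_l$, so $b^k$ has the stated form. We have $q_\eta+\delta^k\uparrow\bar q_\eta$. State evolution gives
$$\|\hat\mu+b^k\|_2^2\to q_\eta+\delta^k,\qquad\|b^k-b^{k'}\|_2^2\to|\delta^k-\delta^{k'}|.$$
Let $k=k_p\to\infty$ slowly. Successive iterates merge, and the recursion yields, up to errors negligible in normalized mean square,
$$\gamma b=X\bar f/p,\qquad\bar f_u=DX_u^{\sf T}b.$$
Together these give $Mb=X_l(y_l-m_l)/p+o(1)$, which proves (b).

They also show that $g/\gamma$ agrees on $U$ with $h+\delta^km+\bar h^k$, whose limiting law, jointly with the label, is that of $(Y,H_{\bar q_\eta})$. Finally,
$$x_i^{\sf T}b=\frac{1+av_i}{1+\delta^kv_i}\,\bar h_i^k$$
up to a negligible error. The limiting law of $\bar h_i^k$ is that of a centered increment of $H$ of length at most $s$. This proves (c). ∎
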